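# The minimax delay of Fisher-eigenvalue rules for online detection of Gaussian covariance changes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The covariance of a high-dimensional data stream can be monitored through the eigenvalues of the Fisher matrices that compare a fixed reference sample with all later observations. For trace-preserving changes, Bao, Cheong, Li and Qiu obtain in this way a delay of order $\sqrt n$, where $n$ is the length of the history. We determine how far any rule based on these eigenvalues can go.

We consider Gaussian data whose dimension is proportional to, and smaller than, the reference sample size. The change has bounded relative spectrum and normalized squared Frobenius size $\delta\ge n^{-1+\kappa}$, with $\kappa>0$ fixed. We find the minimax delay to first order, including its constant, at all but a vanishing fraction of the change points in $[n,Tn]$. Its order is
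$$\min\{\delta^{-2}\log n,\ (\delta^{-2}n\log n)^{1/3}\},$$
and a scan of two linear spectral statistics attains it. Thus $\sqrt n$ can be lowered to $\log n$ for changes of fixed size, while for polynomially small $\delta$ the eigenvalues are polynomially slower than the raw data.

For each trace-preserving change of fixed size in this class, we also construct a stream with constant covariance that the eigenvalues cannot distinguish from it for $o(n^{1/3})$ steps. The exponent $1/3$ is sharp for this example.

## 1 Introduction

A monitoring procedure is judged by how soon an alarm follows a change, subject to a limit on false alarms. For known distributions, the best delay is governed by the Kullback–Leibler divergence (Lorden, 1971; Lai, 1998). A procedure that first compresses the data faces a further limit, set by the information that survives. We compute this limit for the compression used in spectral monitoring. We observe independent centered vectors $y_i\in\mathbb R^p$ with covariances $\Sigma_i$ and test
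$$H_0:\ \Sigma_i=\Sigma_0\ \text{ for all } i\qquad\text{against}\qquad H_1:\ \Sigma_i=\Sigma_0\ \ (i\le k^\star),\quad \Sigma_i=\Sigma_1\ \ (i>k^\star),$$
where $\Sigma_0\neq\Sigma_1$ and $k^\star$ are unknown.

Optimality has been studied mostly for offline tests. Cai and Ma (2013) found the one-sample detection boundary in Frobenius norm, and Hansen, Ploberger and Tong (2026) derived power envelopes for dense alternatives. Johnstone and Onatski (2020) computed likelihood ratios of eigenvalues under spiked alternatives. Dobriban (2017) optimized over linear spectral statistics (LSS).

Online procedures include those of Avanesov and Buzun (2018), Xie, Xie and Moustakides (2020), Li and Li (2023) and, in fixed dimension, Çadırcı and Singull (2026). Moen (2025) gives minimax delay bounds for changes measured in operator norm. Our starting point is Bao, Cheong, Li and Qiu (2026), who fix a split $k_1$ and monitor one-step differences of an LSS of
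$$F_i=S_1^{-1}S_{2,i},\qquad S_1=\frac1{k_1}\sum_{j\le k_1}y_jy_j^\top,\qquad S_{2,i}=\frac1{i-k_1}\sum_{k_1<j\le i}y_jy_j^\top .$$
Let $\tau_1,\tau_2$ be the first two limiting spectral moments of $\Sigma_0^{-1}\Sigma_1$. Their Theorem 2.5 gives a delay of order $\log n$ if $\tau_1\ne1$. If $\tau_1=1\neq\tau_2$, it gives $\sqrt n$ for a late change and a somewhat smaller power of $n$ for an early one. It does not cover changes of vanishing size. We know of no earlier delay lower bound specific to these eigenvalues.

Here we allow every stopping rule based on the eigenvalues of the $F_i$. This includes all test functions, weights and nonlinear combinations. For Gaussian data we prove matching upper and lower bounds on the minimax delay. The information in $\ell$ post-change spectra has two parts. One is of order $\delta^2\ell$ and comes from the variance of the increments. The other is of order $\delta^2\ell^3/n$ and comes from their drift. Our example shows that a stream of constant covariance can imitate the first part.

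Under the Gaussian null, the eigenvalues form a Jacobi corners process (Borodin and Gorin, 2015; Sun, 2016), whose one-step differences were analyzed by Gorin and Zhang (2018). We use the classical fact that a rank-one update sees only the absolute values of the coordinates of the new vector in the current eigenbasis; see Forrester and Rains (2005). We also borrow the matrix beta conjugacy of Uhlig (1994) and the change of measure of Lai (1998). The main new step is to show that, once the signs are lost, the predictive covariance can be replaced by its diagonal, and to compute that diagonal.

Section 2 states the results, and Sections 3–6 and the Appendix prove them.

We use the following notation. The norm $\|\cdot\|$ is Euclidean or spectral, and $|w|$ is the vector of absolute values of the coordinates of $w$. The letter $z$ denotes a standard Gaussian vector in $\mathbb R^p$, and $\chi_\nu$ an independent chi variable. The Hellinger distance is given by $\mathsf H^2=\int(\sqrt f-\sqrt g)^2$. We write $X=O_*(a)$ if $\|X\|_{L^q}=O(a)$ for every fixed $q$. Limits are taken as $n\to\infty$ along arbitrary admissible parameter sequences, so all conclusions are uniform.

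## 2 Main Results

### 2.1 A lower bound for spectral rules

**Assumption A** (Data generating model). The $y_i$ are independent, with law $N(0,\Sigma_0)$ for $i\le k^\star$ and $N(0,\Sigma_1)$ afterwards. Both matrices are positive definite.

**Assumption B** (Scaling and change point). We have $p/k_1\to c_1\in(0,1)$ and $p/(n-k_1)\to c_2\in(0,\infty)$. Moreover, $n\le k^\star\le Tn$ for a fixed $T>1$.

Put
$$R=\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2},\qquad \tau(R)=\frac{\operatorname{Tr}R}p,\qquad \delta(R)=\frac{\operatorname{Tr}(R-I)^2}{p},$$
and let $\mathcal R_K=\{R:K^{-1}I\preceq R\preceq KI\}$. The *eigenvalue path* is the sequence $(\operatorname{spec}F_i)_{i>k_1}$. Its law depends only on $(k^\star,R)$. We write $\mathbb P_{k^\star,R}$ for probabilities under $H_1$ and $\mathbb P_0$ for the Gaussian null. A *spectral rule* is a possibly randomized stopping time $\hat k$ of the eigenvalue path.

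For a time $k$ and a size $\delta$, define $\vartheta=(1-p/k)\delta$, $D(\vartheta)=\frac12\{\vartheta-\log(1+\vartheta)\}$, and
$$\mathcal I_{k,\delta}(\ell)=\ell D(\vartheta)+\frac{\vartheta^2\ell^3}{12k}\Big\{\frac{k_1}{k-k_1}+\frac{p}{4(k-p)}\Big\}.\tag{2.1}$$
Let $d=d(k,\delta)$ be the unique positive solution of
$$\mathcal I_{k,\delta}(d)=\log(n/d).\tag{2.2}$$
It decreases in $\delta$. Fix $\kappa\in(0,1)$. For $n^{-1+\kappa}\lesssim\delta\lesssim1$ and $n\le k\lesssim n$,
$$d\asymp\min\Big\{\frac{\log n}{\delta^2},\Big(\frac{n\log n}{\delta^2}\Big)^{1/3}\Big\}.\tag{2.3}$$

**Theorem 2.1** (Lower bound on the delay). *Suppose that Assumptions A and B hold, and fix $\bar\delta>0$ and $\varepsilon\in(0,1)$. There is a constant $K=K(c_1,c_2,T,\bar\delta)$ with the following property. For every sequence $\delta\in[n^{-1+\kappa},\bar\delta]$ and every sequence of spectral rules $\hat k$, there are sets $\mathcal K_n$, containing all but $O(n/\log n)$ of the integers in $[n,Tn]$, such that*
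$$\max_{k\in\mathcal K_n}\ \inf_{R\in\mathcal R_K,\ \delta(R)\ge\delta}\ \mathbb P_{k,R}\big(k<\hat k\le k+(1-\varepsilon)d(k,\delta)\big)\to0 .$$

Section 3 contains the proof. In particular, under a least favorable change, a rule with false alarm probability at most $\alpha$ is still silent at time $k+(1-\varepsilon)d$ with probability at least $1-\alpha-o(1)$. The matrices used in the proof satisfy $\tau(R)\to1$. Gaussian data are a special case of the model of Bao et al., so the bound also constrains rules designed for that larger model.

### 2.2 An optimal detection procedure

Let $A_i=\sum_{j\le i}y_jy_j^\top$, and let
$$b_{ij}=\Big\{1+\frac{i-k_1}{k_1}\lambda_j(F_i)\Big\}^{-1},\qquad 1\le j\le p,$$
be the eigenvalues of $A_i^{-1}A_{k_1}$, with average $\bar b_i$. We use the statistics of Wilks and Pillai, namely $\sum_j\log b_{ij}$ and $p\bar b_i$. By the determinant lemma and the Sherman–Morrison formula, their increments determine
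$$\rho_i=\prod_j\frac{b_{ij}}{b_{i+1,j}}-1=y_{i+1}^\top A_i^{-1}y_{i+1},$$
$$\rho_i'=p(1+\rho_i)(\bar b_i-\bar b_{i+1})=y_{i+1}^\top A_i^{-1}A_{k_1}A_i^{-1}y_{i+1}.$$
With $\nu_i=i-p+1$, $\sigma_i^2=2/p+2/\nu_i$ and $\varsigma_i^2=2k_1(i-k_1)/i^3$, set
$$\xi_i=\sigma_i^{-1}\log(\nu_i\rho_i/p),\qquad \zeta_i=\varsigma_i^{-1}(\bar b_i-\rho_i'/\rho_i).$$

Given $k$, $\delta$ and a window length $\ell$, define
$$\beta_1=\vartheta\sqrt{\frac p{2k(k-p)}},\quad \beta_2=\vartheta\sqrt{\frac{k_1}{2k(k-k_1)}},\quad \mu_s=\beta_1\Big(\frac{\ell-1}2-s\Big),\quad\mu_s'=\beta_2s .$$
Sums over $s$ run over $0\le s<\ell$. Then $\sum_s\mu_s=0$ and, as $\ell\to\infty$,
$$\ell D(\vartheta)+\tfrac12\sum_s(\mu_s^2+\mu_s'^2)=(1+o(1))\,\mathcal I_{k,\delta}(\ell).\tag{2.4}$$
The log likelihood ratio of $N(\mu,1+\vartheta)$ to $N(0,1)$ is
$$q_{\vartheta,\mu}(x)=\frac{x^2}2-\frac{(x-\mu)^2}{2(1+\vartheta)}-\frac12\log(1+\vartheta).$$

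**Algorithm 1** (inputs $K,\kappa,\varepsilon$).

1. Let $\delta$ range over the numbers $e^{j/\log n}$, $j\in\mathbb Z$, in $[n^{-1+\kappa}/2,K^2]$. For each $\delta$, let $k$ run from $n$ to $(T+1)n$ in steps of $\lceil d(n,\delta)/\log n\rceil$.
2. For each pair $(k,\delta)$, put $d=d(k,\delta)$ and $\ell=\lceil(1+\varepsilon)d\rceil$. At time $k+\ell$, compute
$$\Lambda=\sum_s\{q_{\vartheta,\mu_s}(\xi_{k+s})+q_{0,\mu_s'}(\zeta_{k+s})\},\qquad \Psi=\ell^{-1/2}\sum_s\xi_{k+s}.$$
3. Stop at the first time $\hat k_\varepsilon$ at which some pair has $\Lambda>(1+\varepsilon/2)\log(n/d)$ or $|\Psi|>n^{\kappa/4}$.

**Theorem 2.2** (Attainment). *Suppose that Assumptions A and B hold, and fix $K>1$ and $\varepsilon\in(0,1)$. Then $\mathbb P_0(\hat k_\varepsilon<\infty)\to0$. Uniformly in $k\in[n,Tn]$ and in $R\in\mathcal R_K$ with $\delta(R)\ge n^{-1+\kappa}$,*
$$\mathbb P_{k,R}\big(k<\hat k_\varepsilon\le k+(1+2\varepsilon)\,d(k,\delta(R))\big)\to1 .$$

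This is proved in Section 4. The two theorems identify $d$ as the first-order minimax delay of spectral rules. The procedure does not need to know $\delta(R)$.

**Remark 2.3.** For fixed $\delta$,
$$d\sim\frac{2\log n}{\vartheta-\log(1+\vartheta)}.$$
This replaces $\sqrt n$ in the case $\tau_1=1\ne\tau_2$. The two terms of (2.1) balance at $\delta\asymp n^{-1/4}\sqrt{\log n}$. Below that size the cubic term determines the delay. These are worst-case statements, and changes that alter the trace may be detected sooner.

To measure the cost of keeping only the eigenvalues, we compare with a routine adaptation of the $U$-statistics of Li and Chen (2012) and Li and Li (2023). Its proof is in Appendix B.

**Proposition 2.4.** *Suppose that Assumptions A and B hold, fix $K$, and let $n^{-1+\kappa}\le\delta\lesssim 1$. There is a rule based on the raw data, not depending on $\Sigma_0$, with false alarm probability $o(1)$. It detects every $R\in\mathcal R_K$ with $\delta(R)\ge\delta$ within $O(\delta^{-1}\log n)$ steps, with probability tending to one.*

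For $\delta=n^{-a}$, the delays compare as follows, up to logarithmic factors.

| Range | Best spectral rule | Rule of Proposition 2.4 |
|---|---|---|
| $0<a\le1/4$ | $n^{2a}$ | at most $n^{a}$ |
| $1/4\le a<1$ | $n^{(1+2a)/3}$ | at most $n^{a}$ |

The loss is polynomial for every $a\in(0,1)$.

### 2.3 A cube-root barrier

The logarithmic delay in Remark 2.3 comes from a change in the variance of $\xi_i$. The next example produces the same effect without any change in covariance.

**Theorem 2.5** (A stream that imitates a change). *Suppose that Assumptions A and B hold, and fix $K>1$ and $\delta_0>0$. Let $k\in[n,Tn]$, and let $R\in\mathcal R_K$ satisfy $\operatorname{Tr}R=p$ and $\delta(R)\ge\delta_0$. There are independent positive variables $t_i$, $i>k$, with $\mathbb Et_i=1$ and $\operatorname{Var}t_i=O(1/p)$, for which the following holds.*

*Take an independent Gaussian null stream and multiply $y_i$ by $\sqrt{t_i}$ for $i>k$. Call the resulting law $\mathbb P'$, so that $\operatorname{Cov}(y_i)=\Sigma_0$ for all $i$ under $\mathbb P'$. Then the total variation distance between the laws of the eigenvalue path up to time $k+\ell$ under $\mathbb P_{k,R}$ and $\mathbb P'$ tends to $0$ if $\ell\ll n^{1/3}$, and to $1$ if $\ell\gg n^{1/3}$.*

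Section 5 gives the proof. The law $\mathbb P'$ satisfies $H_0$, although its observations are not identically distributed. A spectral rule that keeps level $\alpha$ under $\mathbb P'$ therefore stops by time $k+o(n^{1/3})$ with $\mathbb P_{k,R}$-probability at most $\alpha+o(1)$. This holds for every such $R$ and every change point, including early ones.

Both lower bounds concern the Fisher matrices with one fixed split $k_1$. They do not cover rules that also move the split.

## 3 Proof of Theorem 2.1

We may take $\Sigma_0=I$. Write $k=k^\star$, $k_2=k-k_1$ and $\nu=\nu_k$. By (2.3), any $\ell\asymp d(k,\delta)$ satisfies $\mathcal I_{k,\delta}(\ell)\asymp\delta^2\ell+\delta^2\ell^3/p\asymp\log n$ and
$$\delta\ell\to\infty,\qquad\delta^2\ell^3\lesssim p\log p .\tag{3.1}$$
For $n^{-1+\kappa}\lesssim\delta\lesssim1$, condition (3.1) alone implies
$$1\ll\ell\ll n^{1-\kappa/2},\qquad\delta^2\ell\lesssim(p\log p)^{1/3},\qquad\delta^2\ell^2/p\ll p^{-1/4}.\tag{3.2}$$

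### 3.1 A conjugate prior

Normalize the data by $\tilde y_i=A_k^{-1/2}y_i$, and define $\tilde A_i$ accordingly. Let $\mathcal G_s=\sigma(\tilde y_i:i\le k+s)$, with any randomization of the rule included in $\mathcal G_0$. Put $Y_s=(\tilde y_{k+1},\dots,\tilde y_{k+s})$, so that $\tilde A_{k+s}=I+Y_sY_s^\top$. Choose a $\mathcal G_s$-measurable matrix $V_s$ with
$$V_s^\top\tilde A_{k+s}V_s=I,\qquad V_s^\top\tilde A_{k_1}V_s=\operatorname{diag}(b_{k+s}).$$
Set $w_s=V_s^\top\tilde y_{k+s+1}$ and $Z_s=V_s^\top Y_s$. Note that $\|Z_s\|\le1$.

The vector $b_{k+s+1}$ is the spectrum of $(I+w_sw_s^\top)^{-1}\operatorname{diag}(b_{k+s})$. Conjugation by a diagonal sign matrix shows that **the next spectrum is a function of $b_{k+s}$ and $|w_s|$.**

Let $U$ be uniform among the $p\times k$ matrices with $UU^\top=I$, and let $U_m$ consist of its first $m$ columns. For $p\le m\le k$ and $0<a\le1$, consider the prior
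$$R=a(U_mU_m^\top)^{-1}.$$
Denote the resulting mixture of the $\mathbb P_{k,R}$ by $\mathbb P$, and put $\nu'=m-p+1$ and $\eta=1/a-1$.

**Lemma 3.1.** *Under $\mathbb P$, conditionally on $\mathcal G_s$,*
$$w_s\sim\sqrt a\,(I+M_s)^{1/2}z/\chi_{\nu'+s},\qquad M_s=\eta Z_sZ_s^\top .$$
*Under $\mathbb P_0$, which is the case $m=k$ and $a=1$, the conditional law is that of $z/\chi_{\nu+s}$.*

*Proof.* The matrix $(\tilde y_1,\dots,\tilde y_k)$ is independent of $A_k$ and distributed as $U$. Hence $A_k^{1/2}U$ is a standard Gaussian matrix, and $\Omega=A_k^{1/2}U_mU_m^\top A_k^{1/2}$ is Wishart $W_p(m,I)$ and independent of $\mathcal G_0$.

Given $\Omega$ and $\mathcal G_0$, the later $\tilde y_i$ are independent $N(0,a\Omega^{-1})$. Integrating out $\Omega$, the density of $Y_{s+1}$ is proportional to $\det(aI+Y_{s+1}Y_{s+1}^\top)^{-(m+s+1)/2}$. Its last column therefore has the conditional law of $(aI+Y_sY_s^\top)^{1/2}z/\chi_{\nu'+s}$. Finally, $V_s^\top(aI+Y_sY_s^\top)V_s=a(I+M_s)$. ∎

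Given $\delta$ and $\ell$ satisfying (3.1), let $\nu'$ be the integer nearest to $(1/\nu+\delta/p)^{-1}$, and choose $a$ as follows:
$$\frac p{\nu'}=\frac p\nu+\delta+O(1/p),\qquad a=\frac{\nu'}\nu\Big(1+\frac{\delta\ell}{2k}\Big).\tag{3.3}$$
Then $\nu'\asymp p$, $\nu-\nu'\asymp\delta p$ and $\eta=(1+o(1))\delta\nu/p>0$. The next three lemmas are proved in Appendix B.

**Lemma 3.2.** *For some constant $K$, the prior (3.3) gives $R\in\mathcal R_K$ with probability tending to one. Moreover, $\tau(R)\to1$ and $\delta(R)/\delta\to1$ in probability.*

**Lemma 3.3.** *(i) Outside an event of $\mathbb P_0$-probability $e^{-cp}$, every $i\in[n,(T+2)n]$ satisfies*
$$\Big|\bar b_i-\frac{k_1}i\Big|+\Big|\frac1p\sum_j(b_{ij}-\bar b_i)^2-\frac{p\varsigma_i^2}2\Big|\le p^{-1/2}.\tag{3.4}$$
*(ii) Call $s$ good if (3.4) holds at $i=k+s$ and*
$$\sum_j\Big\{(Z_sZ_s^\top)_{jj}-\frac{s(1-b_{k+s,j})}{k_2+s}\Big\}^2\le\frac{C\ell^{19/10}}p .\tag{3.5}$$
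*For a suitable constant $C$, under (3.1) and (3.3), all $s<\ell$ are good with $\mathbb P$-probability tending to one.*

**Lemma 3.4** (Loss of signs). *Let $M\succeq0$ be a $p\times p$ matrix with diagonal part $M^{\rm d}$. If $x=\sum_jM_{jj}^2\le p^{-1/4}$, then the laws of $|(I+M)^{1/2}z|$ and $|(I+M^{\rm d})^{1/2}z|$ satisfy $\mathsf H^2\le16x^2+O(p^{-2})$.*

The diagonal of $M$ carries information of order $x$. The error in Lemma 3.4 is of order $x^2$, which is why we can obtain the exact constant.

### 3.2 The likelihood ratio

Let $\ell\asymp d(k,\delta)$ and $\mathcal I=\mathcal I_{k,\delta}(\ell)$. We claim that, for each fixed $\varepsilon'>0$,
$$\mathbb P(\mathcal E)\le e^{(1+\varepsilon')\mathcal I}\,\mathbb P_0(\mathcal E)+o(1),\tag{3.6}$$
uniformly over events $\mathcal E$ determined by the randomization and the eigenvalue path up to time $k+\ell$.

Define two auxiliary laws on $\mathcal G_\ell$ that agree with $\mathbb P_0$ on $\mathcal G_0$. At each step, both first draw $|w_s|$. They then draw the signs from their conditional law under $\mathbb P$, given $\mathcal G_s$ and $|w_s|$.

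- Under $\bar{\mathbb P}_0$, the vector $|w_s|$ has its null law.
- Under $\bar{\mathbb P}$, it has the law given by Lemma 3.1, with $M_s$ replaced by $M_s^{\rm d}$ whenever $s$ is good.

The eigenvalue path does not depend on the signs, so $\bar{\mathbb P}_0(\mathcal E)=\mathbb P_0(\mathcal E)$. At a good step, $\sum_j(M_s)_{jj}^2\lesssim\delta^2\ell^2/p$. By Lemma 3.4 and (3.2), the squared Hellinger distances between the steps of $\mathbb P$ and $\bar{\mathbb P}$ sum to
$$O\big(\ell(\delta^2\ell^2/p)^2+\ell p^{-2}\big)=o(1).$$
Lemma A.1 gives $\operatorname{TV}(\mathbb P,\bar{\mathbb P})\to0$. In particular, all steps are good with $\bar{\mathbb P}$-probability tending to one.

The sign kernels cancel in $d\bar{\mathbb P}/d\bar{\mathbb P}_0$. At a good step, write
$$v_j=a\{1+(M_s)_{jj}\}=\bar v(1+u_j),\qquad\sum_ju_j=0 .$$
Let $f_v$, $f_{\bar v}$ and $f_0$ be the densities of $\operatorname{diag}(v)^{1/2}z/\chi_{\nu'+s}$, $\sqrt{\bar v}\,z/\chi_{\nu'+s}$ and $z/\chi_{\nu+s}$. They are even in each coordinate. The step therefore contributes $\log(f_v/f_{\bar v})+\log(f_{\bar v}/f_0)$, evaluated at $w=\operatorname{diag}(v)^{1/2}z/\chi_{\nu'+s}$.

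From (3.3)–(3.5),
$$\|u\|^2=\frac{\eta^2s^2}{k_2^2}\cdot\frac{p^2k_1k_2}{k^3}+o\Big(\frac{\delta^2\ell^2}p\Big)=2\mu_s'^2+o\Big(\frac{\delta^2\ell^2}p\Big),\tag{3.7}$$
$$\log\frac{\bar v(\nu+s)}{\nu'+s}=\frac{\delta\ell}{2k}+\frac{\eta s}k-\frac{\delta s}p+o\Big(\frac{\delta\ell}p\Big)=\frac\delta k\Big(\frac\ell2-s\Big)+o\Big(\frac{\delta\ell}p\Big).\tag{3.8}$$

*The angular term.* The multivariate $t$ densities give
$$\log\frac{f_v}{f_{\bar v}}(w)=-\frac12\sum_j\log(1+u_j)+\frac{p+\nu'+s}2\log\Big(1+\frac{\sum_ju_jz_j^2}{\|z\|^2+\chi^2_{\nu'+s}}\Big).$$
The first term is $(1+o(1))\|u\|^2/4$. By $\log(1+x)\le x$, the second is bounded above by a centered variable of variance at most $\|u\|^2/2$.

*The radial term.* The ratio $f_{\bar v}/f_0$ equals the ratio of the corresponding densities of $\xi=\sigma_{k+s}^{-1}\log\{(\nu+s)\|w\|^2/p\}$. Let $\xi^{(\cdot)}$ be the standardized log-$F$ variable of Lemma A.2. Under $f_0$, we have $\xi\sim\xi^{(\nu+s)}$. Under $f_{\bar v}$, we have $\xi\sim\mu+\sqrt{1+\vartheta_s}\,\xi^{(\nu'+s)}$, where by (3.8) and (3.3)
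$$\mu=\mu_s+o(\delta\ell/\sqrt p),\qquad\vartheta_s=\frac{1+p/(\nu'+s)}{1+p/(\nu+s)}-1=(1+o(1))\vartheta .$$

Under $f_v$, the variable $\|w\|^2$ has the extra factor $1+\sum_ju_jz_j^2/\|z\|^2$, whose logarithm is $O_*(\|u\|/p)$. Thus $\xi=\mu+\sqrt{1+\vartheta_s}\,X$ with $X=\xi^{(\nu'+s)}+O_*(p^{-1/2})$. Lemma A.2 yields
$$\log\frac{f_{\bar v}}{f_0}(w)=\frac{\mu^2}2+\mu\sqrt{1+\vartheta_s}\,X+\frac{\vartheta_sX^2-\log(1+\vartheta_s)}2+O_*\Big(\frac{\delta+|\mu|}{\sqrt p}\Big).$$
Its conditional mean is $\mu^2/2+D(\vartheta_s)+O((\delta+|\mu|)/\sqrt p)$, and its conditional variance is $O(\delta^2+\mu^2)$. The errors in the means sum to $O(\sqrt{\ell\mathcal I/p})=o(\mathcal I)$.

Now sum over the good steps. By (2.4) and (3.7), the conditional means add up to $(1+o(1))\mathcal I$. The centered terms form a martingale of variance $O(\mathcal I)$. Hence
$$\log(d\bar{\mathbb P}/d\bar{\mathbb P}_0)\le(1+\varepsilon')\mathcal I$$
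with $\bar{\mathbb P}$-probability tending to one. This proves (3.6).

### 3.3 Choice of the change point

Let $\ell_k=\lfloor(1-\varepsilon)d(k,\delta)\rfloor$ and $\mathcal E_k=\{k<\hat k\le k+\ell_k\}$. The $\ell_k$ are comparable to one another, and each outcome lies in at most $\max_k\ell_k$ of these events. Thus
$$\mathbb P_0(\mathcal E_k)\le d(k,\delta)\log n/n$$
for all but $O(n/\log n)$ integers $k\in[n,Tn]$. Let $\mathcal K_n$ be the set on which this holds.

For $k\in\mathcal K_n$, use the prior with size $\delta'=(1+\varepsilon/4)\delta$ and window $\ell_k$. Since $D(\vartheta)/\vartheta^2$ is decreasing,
$$\mathcal I_{k,\delta'}(\ell_k)\le(1+\varepsilon/4)^2(1-\varepsilon)\log(n/d)\le(1-\varepsilon/2)\log(n/d).$$
Taking $\varepsilon'=\varepsilon/4$ in (3.6) gives $\mathbb P(\mathcal E_k)\le(d/n)^{\varepsilon/4}\log n+o(1)\to0$. By Lemma 3.2, the prior gives mass $1-o(1)$ to $\{R\in\mathcal R_K:\delta(R)\ge\delta\}$. The infimum over this set therefore tends to zero. ∎

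## 4 Proof of Theorem 2.2

### 4.1 False alarms

Condition on the eigenvalue path up to time $i$. By Lemma 3.1, under $\mathbb P_0$ the variables $\xi_i$ and $\zeta_i$ are conditionally independent, with
$$\xi_i\sim\xi^{(\nu_i)},\qquad\zeta_i\sim\varsigma_i^{-1}\sum_j(\bar b_i-b_{ij})z_j^2/\|z\|^2 .\tag{4.1}$$
In particular, the $\xi_i$ are independent. Lemma A.2 and Rosenthal's inequality give $\xi_i=O_*(1)$ and $\Psi=O_*(1)$. With probability tending to one, therefore, no $|\Psi|$ exceeds $n^{\kappa/4}$, and every $i\in[n,(T+2)n]$ satisfies both $|\xi_i|\le n^{\kappa/40}$ and (3.4). Call this event $\mathcal B$.

The length and direction of $z$ are independent, so Jensen's inequality lets us replace $\|z\|^2$ by $p$ in an exponential moment of (4.1). If (3.4) holds and $|t|\le1$, then
$$\mathbb E_0(e^{t\zeta_i}\mid\text{past})\le\prod_j\Big(1-\frac{2t(\bar b_i-b_{ij})}{p\varsigma_i}\Big)^{-1/2}=e^{(1+o(1))t^2/2}.$$

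In $\Lambda$, replace each $q_{\vartheta,\mu_s}$ by the exact log density ratio of Lemma A.2, with both degrees of freedom equal to $\nu_{k+s}$. On $\mathcal B$ this changes $\Lambda$ by $O(n^{\kappa/8}\sqrt{\ell\log n/p})=o(1)$. Each exact density ratio has conditional mean one. Successive conditioning then gives $\mathbb E_0(e^\Lambda1_{\mathcal B})\le n^{o(1)}$.

There are $O(\log^2n)$ values of $\delta$, and $O(n\log n/d)$ values of $k$ for each. By Markov's inequality, the false alarm probability is at most
$$\mathbb P_0(\mathcal B^c)+n^{o(1)}\max(d/n)^{\varepsilon/2}\to0 .$$

### 4.2 Detection delay

The following expansion is proved in Section 6.

**Lemma 4.1.** *Let $R\in\mathcal R_K$, $\tau=\tau(R)$ and $\delta=\delta(R)\ge n^{-1+\kappa}$. Suppose that $L\le n^{1-\kappa/2}$ and $\delta L\to\infty$. Under $\mathbb P_{k,R}$, uniformly in $0\le s\le L$,*
$$\xi_{k+s}=\bar\xi_s+X_s+O_*(p^{-1/2}),\qquad\zeta_{k+s}=\bar\zeta_s+X_s'+O_*(p^{-1/2}).$$
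*Here $\bar\xi_s,\bar\zeta_s$ are deterministic, and $X_s,X_s'=O_*(1)$ are martingale differences for the data filtration.*

*(a) If $|\tau-1|\ge\delta/\log n$, then $\bar\xi_s\operatorname{sgn}(\tau-1)\gtrsim\sqrt p\,\delta/\log n$.*

*(b) Otherwise,*
$$\bar\xi_s=\bar\xi_0-\beta_1s+o(\delta L/\sqrt p),\qquad\bar\zeta_s=\beta_2s+o(\delta L/\sqrt p),$$
*and the conditional variance of $X_s$ is $1+\vartheta+o(\delta)+O_*(1/p)$.*

Let $\delta'$ be the largest grid size not exceeding $\delta=\delta(R)$, and let $k'$ be its first grid time with $k'\ge k$. Its window satisfies $\ell=(1+\varepsilon+o(1))d(k,\delta)$, and $k'-k=o(\ell)$. Its parameters $\vartheta,\beta_1,\beta_2$ agree with those of $(k,\delta)$ up to factors $1+o(1)$. An alarm by time $k$ has probability $o(1)$, so it suffices to show that this pair crosses a threshold. We apply Lemma 4.1 with $L=2\ell$.

In case (a),
$$|\Psi|\ge c\sqrt{\delta\ell\cdot\delta p}/\log n-O_{\mathbb P}(1),$$
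which exceeds $n^{\kappa/4}$ with probability tending to one.

In case (b), there is a number $m_0$ such that
$$\xi_{k'+s}=m_0+\mu_s+e_s,\qquad\zeta_{k'+s}=\mu_s'+e_s'.$$
The sequences $e_s,e_s'$ differ from the martingale differences of the lemma by errors whose squares sum to $o_{\mathbb P}(\log n)$. Recall that $\vartheta^2\ell+\sum_s(\mu_s^2+\mu_s'^2)=O(\log n)$. The inequalities of Chebyshev and Cauchy–Schwarz then show that
$$\sum_s\mu_se_s,\qquad\sum_s\mu_s'e_s',\qquad\frac1\ell\Big(\sum_se_s\Big)^2,\qquad\vartheta\sum_s(e_s^2-1-\vartheta)$$
are all $o_{\mathbb P}(\log n)$. Because $\sum_s\mu_s=0$, the contribution of $m_0$ to $\Lambda$ is
$$\frac{\vartheta}{2(1+\vartheta)}\Big(\ell m_0^2+2m_0\sum_se_s\Big)\ge-\frac1{2\ell}\Big(\sum_se_s\Big)^2 .$$
For the other terms we use
$$q_{\vartheta,\mu}(\mu+e)=\frac{\mu^2}2+\mu e+\frac{\vartheta e^2}{2(1+\vartheta)}-\frac12\log(1+\vartheta).$$
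Together with (2.4), this gives
$$\Lambda\ge\mathcal I_{k',\delta'}(\ell)-o_{\mathbb P}(\log n)\ge(1+\varepsilon)\log\frac n{d(k',\delta')}-o_{\mathbb P}(\log n).$$
Since $\log(n/d)\asymp\log n$, the threshold is crossed with probability tending to one. ∎

## 5 Proof of Theorem 2.5

The distance increases with $\ell$, so we may assume $1\ll\ell\le n^{2/5}$. Put $\delta=\delta(R)$ and take $\nu'$ as in (3.3). Define
$$t_{k+s+1}=\frac{a_s}{B_s},\qquad a_s=\frac{\nu'+s-2}{\nu+s-2},\qquad B_s\sim\operatorname{Beta}\Big(\frac{\nu'+s}2,\frac{\nu-\nu'}2\Big),$$
with independent $B_s$. The beta moments give $\mathbb Et_i=1$, $\operatorname{Var}t_i=O(1/p)$ and $\mathbb E(t_i^{-1}-1)^2=O(1/p)$.

Let $\mathbb P^\circ$ be the law of a path that is null up to time $k$ and is then driven by independent vectors $w_s\sim\sqrt{a_s}\,z/\chi_{\nu'+s}$. All distances between processes below refer to the eigenvalue path up to time $k+\ell$.

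**Step 1: $\mathbb P'$ is close to $\mathbb P^\circ$.** Condition on $\mathcal G_s$ and $t_{k+1},\dots,t_{k+s}$. We use the null predictive law from the proof of Lemma 3.1, together with $B_s\chi^2_{\nu+s}\sim\chi^2_{\nu'+s}$. Under $\mathbb P'$, they give
$$w_s\sim\sqrt{a_s}\,(I+N_s)^{1/2}z/\chi_{\nu'+s},\qquad N_s=Z_s\operatorname{diag}(t_i^{-1}-1)_{k<i\le k+s}Z_s^\top .$$
Since $\|Z_s\|\le1$, we have $\sum_s\mathbb E\|N_s\|_F^2=O(\ell^2/p)\to0$. By (F4) and Lemma A.1, $\operatorname{TV}(\mathbb P',\mathbb P^\circ)\to0$.

**Step 2: the mixture is close to $\mathbb P^\circ$ when $\ell\ll n^{1/3}$.** Condition (3.1) holds, so let $\mathbb P$ be the mixture (3.3). At a good step, Lemma 3.4 replaces $a(I+M_s)$ by $\operatorname{diag}(v)$ as before. Moreover,
$$\sum_j(v_j/a_s-1)^2\lesssim\sum_j\{(M_s)_{jj}+\ell/p\}^2\lesssim\ell^2/p .$$
With probability tending to one, the squared Hellinger distances therefore sum to $O(\ell^3/p)+o(1)$. Lemma A.1 gives $\operatorname{TV}(\mathbb P,\mathbb P^\circ)\to0$.

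**Step 3: $\mathbb P_{k,R}$ is close to the mixture when $\ell\ll n^{1/3}$.** We need a variant of the Gaussian approximation of Wishart matrices due to Jiang and Li (2015) and Bubeck, Ding, Eldan and Rácz (2016). The anisotropic theorem of Brennan, Bresler and Huang (2022) omits the diagonal, so we include a proof in Appendix B.

**Lemma 5.1.** *Let $X$ be a standard Gaussian $p\times\ell$ matrix with $\ell^3/p\to0$. Let $C$ be symmetric, with eigenvalues in a fixed compact subset of $(0,\infty)$. Then $X^\top CX$ is at total variation distance $o(1)$ from a symmetric matrix with independent upper triangular entries, distributed as $N(\operatorname{Tr}C,2\operatorname{Tr}C^2)$ on the diagonal and $N(0,\operatorname{Tr}C^2)$ off it.*

Under both laws, $(\tilde y_1,\dots,\tilde y_k)$ is uniform and independent of $Y_\ell$. Rotating all the $\tilde y_i$ does not change the path. The law of the path is thus obtained from that of $Y_\ell^\top Y_\ell$ by the same Markov kernel in both cases.

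We have $pY_\ell^\top Y_\ell\sim X^\top CX$, with $C$ independent of $X$. Here $C=pR^{1/2}A_k^{-1}R^{1/2}$ under $\mathbb P_{k,R}$, and $C=pa\Omega^{-1}$ under $\mathbb P$. By (F3) and (3.3), both matrices meet the condition of Lemma 5.1 with probability tending to one, and both satisfy
$$\operatorname{Tr}C=\frac{p^2}\nu+O_{\mathbb P}(\ell),\qquad\operatorname{Tr}C^2=\frac{p^3}{\nu^2}\Big(1+\frac p\nu+\delta\Big)+O_{\mathbb P}(\ell).$$
Dropping these errors changes the Gaussian approximation by $\mathsf H^2=O_{\mathbb P}(\ell^3/p+\ell^4/p^2)=o_{\mathbb P}(1)$. Hence $\operatorname{TV}(\mathbb P_{k,R},\mathbb P)\to0$. Steps 1–3 prove the first assertion.

**Step 4: sharpness.** Let $\ell\gg n^{1/3}$ and $S=\ell^{-1/2}\sum_s\zeta_{k+s}$. Under $\mathbb P^\circ$, the $\zeta_i$ have the conditional law in (4.1), so they are martingale differences of bounded variance. By Step 1, $S=O_{\mathbb P}(1)$ under $\mathbb P'$. Under $\mathbb P_{k,R}$, Lemma 4.1(b) gives
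$$S=(1+o(1))\beta_2\ell^{3/2}/2+O_{\mathbb P}(1).$$
This diverges because $\beta_2\asymp n^{-1/2}$. ∎

## 6 Proof of Lemma 4.1

### 6.1 Two trace equations

Put $G=A_{k+s}^{-1}$ and $\langle C\rangle=p^{-1}\operatorname{Tr}C$. For a bounded function $C$ of $R$, define
$$\mathsf g(C)=\mathbb E\operatorname{Tr}(GC),\qquad\mathsf h(C)=p\,\mathbb E\operatorname{Tr}(GRGC).$$
Let $\mathsf g_0,\mathsf h_0$ be their values at $C=I$, and $\mathsf g_1,\mathsf h_1$ their values at $C=R$. Set
$$u=(1+\mathsf g_0)^{-1},\qquad v=(1+\mathsf g_1)^{-1},\qquad \mathsf g_*=p/\nu_{k+s}.$$
All these numbers are of order one by (F3).

The four quantities $\operatorname{Tr}(GC)$, $p\operatorname{Tr}(GRGC)$, $\operatorname{Tr}(RGA_{k_1}G)$ and $\bar b_{k+s}=\langle A_{k_1}G\rangle$ are within $O_*(1/p)$ of their means. Indeed, their gradients in the standardized data matrix have spectral norm $O_*(p^{-3/2})$, hence Frobenius norm $O_*(1/p)$, and (F2) applies.

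For $i\le k+s$, let $G_i=(A_{k+s}-y_iy_i^\top)^{-1}$ and
$$x_1=y_i^\top G_iy_i,\quad x_2=y_i^\top G_iCy_i,\quad x_3=p\,y_i^\top G_iRG_iCy_i,\quad x_4=p\,y_i^\top G_iRG_iy_i .$$
The Sherman–Morrison formula gives
$$y_i^\top GCy_i=\frac{x_2}{1+x_1},\qquad p\,y_i^\top GRGCy_i=\frac{x_3}{1+x_1}-\frac{x_4x_2}{(1+x_1)^2}.\tag{6.1}$$
The matrix $G-G_i$ has rank one and norm $O_*(1/p)$. Up to $O(1/p)$, the means of $x_1,\dots,x_4$ are therefore $\mathsf g(\Sigma_i)$, $\mathsf g(C\Sigma_i)$, $\mathsf h(C\Sigma_i)$ and $\mathsf h(\Sigma_i)$. Each $x_j$ is within $O_*(p^{-1/2})$ of its mean, and $x_1\ge0$. A second-order Taylor expansion thus evaluates the expectations in (6.1) at these means, with error $O(1/p)$.

Sum over $i$ and put $Q=p(kuI+svR)^{-1}$. We obtain
$$\langle C\rangle=\mathsf g(CQ^{-1})+O(1/p),\tag{6.2}$$
$$\mathsf g(CR)=\mathsf h(CQ^{-1})-\frac kpu^2\mathsf h_0\,\mathsf g(C)-\frac spv^2\mathsf h_1\,\mathsf g(CR)+O(1/p).\tag{6.3}$$
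At $C=I$, these read
$$ku\mathsf g_0+sv\mathsf g_1=p+O(1),\qquad ku^2\mathsf h_0+sv^2\mathsf h_1=p\,\mathsf g_1+O(1).\tag{6.4}$$

### 6.2 Solution of the equations

Write $Q=q_0\{I+t(R-I)\}^{-1}$, where $q_0=p/(ku+sv)$ and $t=sv/(ku+sv)=O(s/p)$. Since $u\mathsf g_0=1-u$ and $v\mathsf g_1=1-v$, the first equation in (6.4) gives
$$q_0=\mathsf g_*+O(1/p),\qquad\mathsf g_0-\mathsf g_*=O\big(s|\mathsf g_1-\mathsf g_0|/p+1/p\big).$$
Replacing $C$ by $CQ$ in (6.2) gives $\mathsf g(C)=\langle CQ\rangle+O(1/p)$. With $C=R-I$,
$$\mathsf g_1-\mathsf g_0=q_0\{\tau-1-t\delta+O(t^2\delta)\}+O(1/p).$$
Consequently,
$$\mathsf g_1/\mathsf g_*=\tau-t\delta+O\big(|\tau-1|L/p+\delta L^2/p^2+1/p\big).\tag{6.5}$$
In case (a), this is $1+(\tau-1)(1+o(1))$.

In case (b), the error in (6.5) is $o(\delta L/p)$. Also, $\mathsf g_0$ and $\mathsf g_1$ equal $\mathsf g_*+o(\delta)$, and $t=(1+o(1))s/k$. Hence
$$\log(\mathsf g_1/\mathsf g_*)=\log\tau-\delta s/k+o(\delta L/p).\tag{6.6}$$

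Still in case (b), take $C=(R-I)Q$. Then
$$\mathsf g(C)=\langle(R-I)Q^2\rangle+O(1/p)=o(\delta),\qquad\mathsf g(CR)=\mathsf g_*^2\delta+o(\delta).$$
Equation (6.3) gives $\mathsf h_1-\mathsf h_0=\mathsf g_*^2\delta+o(\delta)$. Insert this in the second equation of (6.4), using $(k+s)/p=(1+\mathsf g_*)/\mathsf g_*+O(1/p)$. The result is $\mathsf h_0=\mathsf g_*^2(1+\mathsf g_*)+o(\delta)$. Therefore
$$\theta_s:=\frac{\mathsf h_1}{\mathsf g_1^2(1+\mathsf g_1)}=1+\frac\delta{1+\mathsf g_*}+o(\delta)=1+\vartheta+o(\delta).\tag{6.7}$$

### 6.3 Expansion of the increments

Given the past, $\rho_{k+s}$ and $\rho_{k+s}'$ are Gaussian quadratic forms with fluctuations $O_*(p^{-1/2})$. Their conditional means are within $O_*(1/p)$ of their means. Also, $1/\rho_{k+s}\le\|A_{k+s}\|/\|y_{k+s+1}\|^2=O_*(1)$. Linearizing the logarithm and the quotient gives the stated decompositions, with
$$\bar\xi_s=\frac{\log(\mathsf g_1/\mathsf g_*)}{\sigma_{k+s}},\qquad X_s=\frac{\rho_{k+s}-\operatorname{Tr}(RG)}{\sigma_{k+s}\mathsf g_1},\qquad\bar\zeta_s=\frac{\mathbb E\bar b_{k+s}-\mathbb E\rho_{k+s}'/\mathsf g_1}{\varsigma_{k+s}}.$$

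The claims about $\bar\xi_s$ follow from (6.5) and (6.6), because $\sigma_{k+s}/\sigma_k=1+O(L/p)$ and $\delta/(k\sigma_k)\sim\beta_1$. The conditional variance of $X_s$ is
$$\frac{\mathsf h_1+O_*(1/p)}{\mathsf g_1^2(1+\mathsf g_*)},$$
which (6.7) evaluates in case (b).

Finally, sum (6.1) over $i\le k_1$ with $C=I$, and use (6.4). Up to $O(1/p)$,
$$\mathbb E\bar b_{k+s}=\frac{k_1}k\Big(1-\frac spv\mathsf g_1\Big),\qquad\mathbb E\rho_{k+s}'=\frac{k_1}k\Big(\mathsf g_1-\frac spv^2\mathsf h_1\Big).$$
Thus
$$\varsigma_{k+s}\bar\zeta_s=\frac{k_1s}{kp}\,v\mathsf g_1(\theta_s-1)+O(1/p).$$
In case (b), $v\mathsf g_1\sim p/k$, and (6.7) gives $\bar\zeta_s=\beta_2s+o(\delta L/\sqrt p)$. ∎

## Appendix A. Auxiliary lemmas

We use four standard facts.

**(F1)** If $f$ is 1-Lipschitz on $SO(N)$ for the Frobenius norm, then Haar measure satisfies $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-cNt^2}$ (Meckes, 2019, Chapter 5).

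**(F2)** Let $f$ be a function of a standard Gaussian vector. The Gaussian Poincaré inequality in $L^q$ states that $\mathbb E|f-\mathbb Ef|^q\le C_q\mathbb E\|\nabla f\|^q$. The total variation distance from $f$ to the normal law with the same mean and variance is at most
$$C(\mathbb E\|\nabla f\|^4)^{1/4}(\mathbb E\|\nabla^2f\|^4)^{1/4}/\operatorname{Var}f$$
(Chatterjee, 2009, Theorem 2.2).

**(F3)** Let $W\sim W_p(m,I)$ with $\nu=m-p+1\asymp p$. Then $\|W\|/p$ and $p\|W^{-1}\|$ are $O_*(1)$, and are bounded by a constant with probability tending to one; see Chen and Dongarra (2005) for the inverse. For symmetric $B$ of bounded norm,
$$\operatorname{Tr}(BW^{-1})=\frac{\operatorname{Tr}B}\nu+O_*(p^{-1}),\qquad\operatorname{Tr}(BW^{-1})^2=\frac{\operatorname{Tr}B^2}{\nu^2}+\frac{(\operatorname{Tr}B)^2}{\nu^3}+O_*(p^{-2}).$$
The means follow from von Rosen (1988), and the fluctuations from (F2).

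**(F4)** We have $\mathsf H^2/2\le\operatorname{TV}\le\mathsf H$ and $\mathsf H^2(N(\mu,I+B),N(0,I))\le C(\|\mu\|^2+\|B\|_F^2)$.

The next lemma is a simple case of the results of Kabanov, Liptser and Shiryaev (1986).

**Lemma A.1.** *Let $P$ and $Q$ be laws of a finite sequence, specified by successive conditional kernels. Let $\mathsf H_s$ be the Hellinger distance between their $s$th kernels at the current history. If $\sum_s\mathsf H_s^2\to0$ in $P$-probability, then $\operatorname{TV}(P,Q)\to0$.*

*Proof.* Fix $\varepsilon\in(0,1)$. Let $\tilde Q$ use the kernels of $Q$ until the running sum would exceed $\varepsilon$, and those of $P$ from that step on. Each step has Hellinger affinity $1-\mathsf H_s^2/2$ before the switch and $1$ after it. Backward induction shows that $P$ and $\tilde Q$ have affinity at least $1-\varepsilon/2$. Hence $\operatorname{TV}(P,\tilde Q)\le\sqrt\varepsilon$. Also,
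$$\operatorname{TV}(\tilde Q,Q)\le\tilde Q(\text{switch})\le P(\text{switch})+\sqrt\varepsilon=\sqrt\varepsilon+o(1).\qquad∎$$

The lemma also applies when we compare only some variables while conditioning on a larger history. To see this, let $Q$ generate the additional variables by the same kernels as $P$.

**Lemma A.2.** *For $\nu\asymp p$, let $\varphi_\nu$ be the density of*
$$\xi^{(\nu)}=\Big(\frac2p+\frac2\nu\Big)^{-1/2}\log\frac{\chi_p^2/p}{\chi_\nu^2/\nu}.$$
*This variable is $O_*(1)$, with mean $O(p^{-1/2})$ and variance $1+O(1/p)$. For $\nu'\asymp p$, $0\le\vartheta\lesssim1$ and $|\mu|\le1$,*
$$\log\frac{\varphi_{\nu'}((x-\mu)/\sqrt{1+\vartheta})}{\sqrt{1+\vartheta}\,\varphi_\nu(x)}=q_{\vartheta,\mu}(x)+O\Big(\frac{\vartheta+|\mu|+|\nu-\nu'|/p}{\sqrt p}(1+|x|^5)\Big).$$

*Proof.* The moment claims follow because the cumulants of $\log\chi^2_\nu$ are polygamma values. Put $\gamma=p/(p+\nu)$, $\sigma^2=2/\{p(1-\gamma)\}$ and $\psi(t)=\log(1-\gamma+\gamma e^t)$. The $F$ density and Taylor's formula give
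$$\varphi_\nu(x)\propto\exp\Big[-\frac p{2\gamma}\{\psi(\sigma x)-\gamma\sigma x\}\Big]=e^{-x^2/2+\mathsf r(\gamma,x)},$$
where
$$\mathsf r(\gamma,x)=-\frac{p\sigma^3x^3}{4\gamma}\int_0^1(1-t)^2\psi'''(t\sigma x)\,dt .$$
For $\gamma$ in a compact subset of $(0,1)$, the function $\psi'''$ and its first derivatives in $(\gamma,t)$ are bounded. Thus
$$|\partial_x\mathsf r|+|\partial_\gamma\mathsf r|\lesssim p^{-1/2}(1+x^4).$$
The $\gamma$-derivative of the log normalizing constant is $\mathbb E\,\partial_\gamma\mathsf r(\gamma,\xi^{(\nu)})=O(p^{-1/2})$. The mean value theorem finishes the proof. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 3.2

Let $r=k-m=\nu-\nu'$, so that $r\to\infty$. The spectrum of $R/a$ is distributed as that of $I+\Omega^{-1}XX^\top$, where $\Omega\sim W_p(m,I)$ and $X$ is an independent standard Gaussian $p\times r$ matrix. With probability tending to one, $N=X^\top\Omega^{-1}X$ has bounded norm. Since $a\asymp1$, this proves the first claim.

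Given $\Omega$, the means of $\operatorname{Tr}N$ and $\operatorname{Tr}N^2$ are
$$r\operatorname{Tr}\Omega^{-1}\qquad\text{and}\qquad r(\operatorname{Tr}\Omega^{-1})^2+r(r+1)\operatorname{Tr}\Omega^{-2}.$$
Their fluctuations are $O_{\mathbb P}(1)$ by (F2). By (F3), $\tau(R)=a(1+r/\nu')+o_{\mathbb P}(\delta)=1+o_{\mathbb P}(\delta)$. The variance of the eigenvalues of $R$ is
$$a^2\Big(\frac{rp}{\nu'^2}+\frac{r^2p}{\nu'^3}\Big)+o_{\mathbb P}(\delta)=\frac{rp}{\nu\nu'}+o_{\mathbb P}(\delta)=\delta+o_{\mathbb P}(\delta).\qquad∎$$

### B.2 Proof of Lemma 3.3

(i) Under $\mathbb P_0$, the $b_{ij}$ are the squared singular values of a $p\times k_1$ corner of a Haar matrix in $SO(i)$. Put $q=k_1/i$. The second and fourth moments of Haar entries give
$$\mathbb E\bar b_i=q,\qquad\mathbb E\,p^{-1}\sum_jb_{ij}^2=q^2+(p/i)q(1-q)+O(1/p).$$
Both statistics are $O(p^{-1/2})$-Lipschitz, and $(p/i)q(1-q)=p\varsigma_i^2/2$. Apply (F1) and a union bound.

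(ii) We first work under $\mathbb P_0$. The rows of $V_s^\top(\tilde y_{k_1+1},\dots,\tilde y_{k+s})$ are orthogonal, with squared lengths $1-b_{k+s,j}$. After normalization, the nonzero rows are the eigenvectors of $X^\top A_{k+s}^{-1}X$ for its nonzero eigenvalues, where $X=(y_{k_1+1},\dots,y_{k+s})$. These eigenvalues are almost surely simple, and the matrix has an orthogonally invariant law. Up to signs, the normalized rows are thus distributed as rows of a Haar matrix in $SO(k_2+s)$.

Let $x_j$ be the length of the last $s$ coordinates of the $j$th such row. Then $(Z_sZ_s^\top)_{jj}=(1-b_{k+s,j})x_j^2$, and zero rows contribute nothing to (3.5). Put
$$\bar x=\sqrt{s/(k_2+s)},\qquad\Phi=\Big\{\sum_j(x_j-\bar x)^4\Big\}^{1/4}.$$
The left side of (3.5) is at most $\Phi^2(\Phi+2p^{1/4}\bar x)^2$. So (3.5) holds if $\Phi\le\ell^{9/20}p^{-1/4}$.

The functions $x_j$ and $\Phi$ are 1-Lipschitz, and $\mathbb Ex_j^2=\bar x^2$. By (F1), $\mathbb E(x_j-\bar x)^4\lesssim p^{-2}$, and hence $\mathbb E\Phi\lesssim p^{-1/4}$. Let $\mathcal N$ be the event that some $s<\ell$ is not good. A second use of (F1), together with (i), gives
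$$\mathbb P_0(\mathcal N)\le2\ell e^{-c\ell^{9/10}\sqrt p}+e^{-cp}.$$

We transfer this bound to $\mathbb P$. By Lemma 3.1 and data processing, the conditional divergence of step $s$ is at most
$$\tfrac14\|M_s\|_F^2+\operatorname{KL}(\chi^2_{\nu'+s}/a\,\|\,\chi^2_{\nu+s}).$$
The first term is at most $\eta^2s/4$. The two gamma laws have shapes of order $p$, and the ratio of their means is $\varrho=1+O(\delta\ell/p)$. By Stirling's formula, their divergence is
$$\frac{\nu+s}2(\varrho-1-\log\varrho)+O(1)=O(1).$$

Thus $\operatorname{KL}(\mathbb P\|\mathbb P_0)\lesssim\delta^2\ell^2+\ell$ on $\mathcal G_\ell$. By (3.2), this is both $o(p)$ and $o(\ell^{9/10}\sqrt p)$. Therefore
$$\mathbb P(\mathcal N)\le\frac{\operatorname{KL}(\mathbb P\|\mathbb P_0)+\log2}{\log\{1/\mathbb P_0(\mathcal N)\}}\to0.\qquad∎$$

### B.3 Proof of Lemma 3.4

Represent $(I+M)^{1/2}z$ as $z+h$, with an independent $h\sim N(0,M)$. All function norms below refer to the product law of $|(I+M^{\rm d})^{1/2}z|$.

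Given $h$, the coordinates of $|z+h|$ are independent. Let $1+\phi_j$ be the density of $|z_j+h_j|$ relative to the law of $|N(0,1+M_{jj})|$. For fixed $h$, the $\phi_j$ are independent and centered under the product law. The two vectors in the lemma have the same marginals, so $\mathbb E_h\phi_j\equiv0$. Their likelihood ratio is therefore
$$\mathcal L=1+\mathbb E_h\Gamma_h,\qquad\Gamma_h=\prod_j(1+\phi_j)-1-\sum_j\phi_j .$$

A Gaussian integral gives
$$1+\|\phi_j\|_{L^2}^2=\frac{1+M_{jj}}{\sqrt{1+2M_{jj}}}\cdot\frac{e^{-h_j^2}+e^{h_j^2/(1+2M_{jj})}}2\le e^{(M_{jj}^2+h_j^4)/2}.$$
Put $S=\frac12\sum_j(M_{jj}^2+h_j^4)$. Then $\mathbb ES=2x$, and Minkowski's inequality gives $\mathbb ES^{12}\lesssim x^{12}\le p^{-3}$. On $\{S\le1\}$, orthogonality yields
$$\|\Gamma_h\|_{L^2}^2=\prod_j(1+\|\phi_j\|_{L^2}^2)-1-\sum_j\|\phi_j\|_{L^2}^2\le e^S-1-S\le S^2 .$$
For every $h$, we also have $\|\Gamma_h\|_{L^1}\le2+2p$.

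Splitting the expectation at $S=1$ gives $\mathcal L-1=\mathcal L_1+\mathcal L_2$, with $\|\mathcal L_1\|_{L^2}\le2x$ and $\|\mathcal L_2\|_{L^1}=O(p^{-2})$. It remains to integrate
$$(\sqrt{\mathcal L}-1)^2\le\min\{(\mathcal L-1)^2,|\mathcal L-1|\}\le4\mathcal L_1^2+2|\mathcal L_2|.\qquad∎$$

### B.4 Proof of Lemma 5.1

We reveal the columns one at a time, as in Bubeck and Ganguly (2018), with an extra step for each diagonal entry. Let $X_s$ consist of the first $s$ columns, and let $x$ be the next column.

Given $X_s$, the new off-diagonal entries $X_s^\top Cx$ have law $N(0,X_s^\top C^2X_s)$. By (F4), their expected squared Hellinger distance from the target is at most a constant times
$$\mathbb E\big\|X_s^\top C^2X_s/\operatorname{Tr}C^2-I_s\big\|_F^2=O(s^2/p).$$

These entries determine the projection $h$ of $x$ onto the column space of $CX_s$, and $\mathbb E\|h\|^4=O(s^2)$. Given $X_s$ and $h$, we have $x=h+\Pi z$, where $\Pi$ is the complementary projection. The conditional mean and variance of $x^\top Cx$ differ from $\operatorname{Tr}C$ and $2\operatorname{Tr}C^2$ by $O(s+\|h\|^2)$. Its conditional variance is at least $cp$.

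By (F2), this conditional law is within $O(p^{-1/2}+\|h\|/p)$ in total variation of the normal law with the same two moments. By (F4), its expected squared Hellinger distance from the target is $O(p^{-1/2}+s^2/p)$. The sum over all steps is $O(\ell/\sqrt p+\ell^3/p)=o(1)$, and Lemma A.1 applies. ∎

### B.5 Proof of Proposition 2.4

Condition on $S_1$, and put $x_i=S_1^{-1/2}y_i$ for $i>k_1$. With probability tending to one, the singular values of $B=S_1^{-1/2}\Sigma_0^{1/2}$ lie in a fixed compact subset of $(0,\infty)$. The $x_i$ then have covariances of bounded norm. The change in covariance is $\Delta=B(R-I)B^\top$, and $\|\Delta\|_F^2\ge c_0p\delta$.

Pair a block of $b$ recent observations $x_i$ with $b$ observations $x_i'$ from the period $(k_1,n]$. Put $\Xi_i=x_ix_i^\top-x_i'x_i'^\top$, and consider
$$\frac1{b(b-1)}\sum_{i\ne j}\operatorname{Tr}(\Xi_i\Xi_j).$$
For a post-change block, its mean is $\|\Delta\|_F^2$. The covariance operator of $\Xi_i$ has bounded norm and acts in dimension at most $p^2$. The variance is therefore $O(\|\Delta\|_F^2/b+p^2/b^2)$. Under the null, the same holds with $\Delta=0$.

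Take $b=\lceil C/\delta\rceil+1$ with $C$ large. Thresholding at $c_0p\delta/2$ then has both error probabilities at most $1/4$. A majority vote over $\lceil C\log n\rceil$ disjoint pairs of blocks has error probability at most $n^{-2}$. It uses $O(\delta^{-1}\log n)=o(n)$ observations from each period.

Take this vote on the most recent blocks at each time up to $(T+1)n$, once enough observations after time $n$ are available. A union bound controls the false alarms, and the first vote made entirely on post-change blocks gives the stated delay. ∎
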